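# On the Limits of the Top-$k$ Semantic Loss in Multi-Instance Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-instance partial label learning, a classifier is trained from a known function $\sigma$ of the hidden labels of $M$ instances. Wang, Tsamoura and Roth bound its error by the top-$k$ semantic loss plus a Rademacher complexity multiplied by roughly $(kM)^{3/2}$. We determine how far this bound can be improved.

First, $k$ can be removed and the multiplier lowered to order $M$, which is optimal in the worst case. Second, we prove a lower bound for *every* transition $\sigma$ and every $k$. If $\sigma$ takes $N$ values and $\lambda$ is the per-instance loss plus complexity, then no error bound is better than $\lambda+M\lambda^2/\log N$, up to logarithmic factors. Consequently, when $M\gg\log N$, norm-bounded logistic regression trained with this loss can have error $1/2$ on noiseless, separable data. Third, we show that the optimal bound for digit addition is $\Theta(\lambda+M\lambda^2)$, so the barrier is attained. Finally, for the variant of the loss with mutually exclusive labels, we find the exact effect of $k$ on digit addition. It is logarithmic and does not touch the complexity term.

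## 1 Introduction

A learner receives bags $\mathbf x=(x_1,\dots,x_M)$ of independent instances. Their labels are hidden, and each bag comes only with a weak label $s=\sigma(y_1,\dots,y_M)$. Wang, Tsamoura and Roth [1] call this problem *multi-instance partial label learning* (multi-instance PLL). It models the training of a neural classifier through a symbolic program [2, 3].

A common training objective applies the semantic loss [4] to the $k$ most probable label vectors that explain $s$. For transitions satisfying two unambiguity conditions, Theorem 2 of [1] states that, with $m$ bags and with probability at least $1-\delta$,

$$
\mathcal R^{01}(f)\le\Phi\Big((k+1)\Big(\hat{\mathcal R}^k(f)+2\sqrt{2k}\,M^{3/2}\,\mathfrak R_{Mm}(\mathcal F)+\sqrt{\tfrac{\log(1/\delta)}{2m}}\Big)\Big).\tag{1}
$$

Here $\mathcal R^{01}$ is the classification risk, $\hat{\mathcal R}^k$ is the empirical top-$k$ risk, and $\Phi(x)/x\to1$ as $x\to0$. The authors interpret (1) as a tradeoff in which keeping more explanations costs more samples. Their $\Phi$ is informative only for arguments exponentially small in $M$. The following example suggests that some deterioration with $M$ is real.

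**Example 1 (SUM-$M$).** Let $s=\sum_iy_i$, and let the digits be uniform on $\{0,1\}$. A classifier that swaps 0 and 1 is wrong on every image. Yet it predicts the sum $M-s$, so changing about $\sqrt M$ of its predictions explains $s$. If it is suitably confident, its top-1 loss is $O(\sqrt M\log M)$. A perfectly accurate classifier with confidence 99% has top-1 loss about $M/100$. For large $M$, the loss prefers the classifier that is always wrong.

This raises two questions. *Can a larger $k$, or a better transition, avoid the problem? And what is the best bound of the form (1)?*

**Contributions.**

- We remove $k$ from (1) and replace $M^{3/2}$ by $M$, which is optimal. The proof also closes a gap in the proof of (1), see Section 3.1.
- We show that the problem in Example 1 occurs for every $k$ and every transition whose weak label has $o(M)$ bits. We quantify it at every error level, see Section 3.2.
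- We prove a bound for SUM-$M$ whose loss and complexity terms are optimal up to constants. Sums over blocks match our general lower bound, up to logarithms, across all weak-label lengths, see Section 4.
- For mutually exclusive labels, we determine the smallest SUM-$M$ loss of a classifier with error $\epsilon$, for all $k$, $M$ and $\epsilon$. No transition with polynomially many outputs is better by more than logarithmic factors, see Section 5.

The appendix contains complete proofs.

## 2 Preliminaries

The label space is $\mathcal Y=\{0,\dots,c-1\}$ with $c\ge2$. The transition $\sigma:\mathcal Y^M\to\mathcal S$ is known, and $N=|\mathcal S|\ge2$. The training set has $m$ bags, formed from $n=Mm$ i.i.d. draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $c$. We make the usual measurability assumptions.

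**Classifiers.** A scoring function $f$ maps an instance $x$ to a distribution $(f^y(x))_{y\in\mathcal Y}$. Its prediction $[f](x)$ is a most probable label. We identify a classifier with its one-hot scoring function. The *zero-one risk* and the *partial risk* are

$$
\mathcal R^{01}(f)=\mathbb P([f](X)\ne Y),\qquad \mathcal R^{01}_{\mathsf P}(f)=\mathbb P(\sigma([f](\mathbf X))\ne S).
$$

As in [1], with independent uniform signs $\xi_{iy}$, the Rademacher complexity of a class $\mathcal F$ is

$$
\mathfrak R_n(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i\le n}\sum_{y}\xi_{iy}f^y(X_i).
$$

**Loss functions.** Write $p_i=f(x_i)$ and $P(\mathbf y)=\prod_ip_i(y_i)$. For $k\in\{1,2,\dots,\infty\}$, let $A_k$ contain the $k$ vectors of $\sigma^{-1}(s)$ with the largest $P$, or all of them if there are fewer. Ties are broken by any fixed rule.

The weighted model count in [1] treats all instance–label pairs as independent Boolean variables. Equivalently, form random sets $L_i\subseteq\mathcal Y$ by including each $y$ independently with probability $p_i(y)$. The *top-$k$ semantic loss* is

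$$
\ell^k=-\log\mathbb P\big(A_k\cap(L_1\times\dots\times L_M)\ne\emptyset\big).
$$

Its expectation and training average are $\mathcal R^k(f)$ and $\hat{\mathcal R}^k(f)$. We have $\ell^k\le\ell^1\le-\log P(\mathbf y)$ for every $\mathbf y\in\sigma^{-1}(s)$. In particular, $\mathcal R^k(f)/M$ is at most the supervised cross-entropy of $f$.

**Unambiguity.** Following [1], $\sigma$ is *$M$-unambiguous* if it is injective on constant vectors. It is *1-unambiguous* if there is a position at which every change of label changes its value. For transitions with both properties, the proof of [1, Theorem 2] shows that $\mathcal R^{01}\le\Phi(\mathcal R^{01}_{\mathsf P})$, with the increasing function $\Phi$ of (1).

## 3 Error Bounds Under an Arbitrary Transition

We first improve (1) for all transitions (Theorem 1). We then prove a limit on further improvement that applies to each transition separately (Theorem 2).

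### 3.1 An Upper Bound Without $k$

We compare the loss with a quantity that does not involve $k$.

**Definition 1 (Repair distance).** The distance from scores $p=(p_1,\dots,p_M)$ to a weak label $s$ is

$$
\operatorname{dist}(p,s)=\min_{\mathbf y\in\sigma^{-1}(s)}\sum_{i=1}^M\big(1-p_i(y_i)\big).
$$

For one-hot scores, this is the number of predictions that must change to explain $s$.

**Lemma 1.** *For every $\sigma$ and $k$, we have $\ell^k\ge\log(4/3)\operatorname{dist}(p,s)$. In particular, $\operatorname{dist}(p,s)\le3.5\,\ell^k$.*

**Theorem 1 (Error bound without $k$).** *For every $\sigma$, with probability at least $1-\delta$, all $f\in\mathcal F$ and all $k$ satisfy*

$$
\mathcal R^{01}_{\mathsf P}(f)\le7\,\hat{\mathcal R}^k(f)+6M\,\mathfrak R_n(\mathcal F)+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

*If $\sigma$ is 1- and $M$-unambiguous, then $\mathcal R^{01}(f)$ is at most $\Phi$ of the right-hand side.*

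**Proposition 1 (The factor $M$ is necessary).** *Let $\sigma(\mathbf y)=y_1$, which is 1- and $M$-unambiguous. For every $\epsilon\in(0,1]$ and $m$, there are a noiseless $\mathcal D$ and a class $\mathcal F$ containing the true classifier with the following properties. First, $\mathfrak R_n(\mathcal F)\le4\epsilon/M+\sqrt{\epsilon/(2n)}$. Second, with probability at least $1/2$, some $f\in\mathcal F$ has $\mathcal R^{01}(f)=\epsilon$ and $\hat{\mathcal R}^k(f)=0$ for all $k$.*

Letting $m\to\infty$ and then $\epsilon\to0$ shows that the coefficient of $\mathfrak R_n$ inside $\Phi$ must be at least $M/4$.

The proof of (1) in [1] uses a lemma asserting that $1-e^{-\ell^k}$ is Lipschitz in the scores. The derivative computed there holds $A_k$ fixed. When $A_k$ changes, the loss can jump.

**Example 2 (Discontinuity).** Take SUM-3 with $c=3$, $s=3$ and $k=2$, and perturb the uniform scores in two ways.

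- Slightly favor the labels $\{0,1\}$, $\{1,2\}$ and $\{0,2\}$ in the three positions. Then $A_2=\{(0,1,2),(1,2,0)\}$, and $e^{-\ell^2}\to2/27-1/729$ as the perturbation vanishes.
- Slightly favor $\{0\}$, $\{1,2\}$ and $\{1,2\}$. Then $A_2=\{(0,1,2),(0,2,1)\}$, and the limit is $2/27-1/243$.

**Remark.** Theorem 1 does not need the loss to be continuous. It implies (1) as stated for $k\ge6$, and up to a constant factor inside $\Phi$ for smaller $k$.

### 3.2 A Lower Bound for Every Transition

Proposition 1 concerns one transition, which ignores most of its input. We now ask how much the loss can certify under the most favorable transition.

**Definition 2 (Certification threshold).** For a transition $\sigma$, let

$$
\Lambda_k(\epsilon)=\inf\{\mathcal R^k(f):\mathcal R^{01}(f)\ge\epsilon\},
$$

where the infimum ranges over all data distributions and scoring functions.

A loss below $\Lambda_k(\epsilon)$ certifies an error below $\epsilon$, and a loss above it does not. The next lemma shows that the small repair distance in Example 1 has nothing to do with addition. It is a form of the blowing-up lemma [5].

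**Lemma 2.** *Partition $\{0,1\}^\nu$ into at most $N$ cells. Let $\mathbf Y$ and $\mathbf Z$ each be uniform on the cube, with arbitrary dependence. The expected Hamming distance from $\mathbf Z$ to the cell containing $\mathbf Y$ is at most $\sqrt{2\nu\log N}$.*

**Theorem 2 (Lower bound for every transition).** *Fix any $\sigma$ and $\epsilon\in(0,1]$. Set*

$$
\theta=\min\Big\{\epsilon,\sqrt{\frac{2\epsilon\log N}{M}}\Big\},\qquad\text{so that}\qquad\epsilon=\max\Big\{\theta,\frac{M\theta^2}{2\log N}\Big\}.
$$

*(a) There are a noiseless $\mathcal D$ and a scoring function $f$ such that $\mathcal R^{01}(f)=\epsilon$ and, for all $k$,*

$$
\mathcal R^k(f)/M\le\theta\log(5\epsilon/\theta).
$$

*(b) For every $m$, there are an instance distribution and a finite class $\mathcal F$ with $\mathfrak R_n(\mathcal F)\le2\theta$ such that every learning algorithm has expected risk at least $\epsilon/4$ for some true classifier in $\mathcal F$.*

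Thus a per-instance loss of $\lambda$, or a complexity of $\lambda$, is compatible with an error of order $\min\{1,\lambda+M\lambda^2/\log N\}$. Part (a) loses factors of $\log(1/\lambda)$, and part (b) loses only constants.

**Remark.** Take $\epsilon=1$. Every transition with $\log N\le M/2$ admits an always-wrong scoring function with loss $O(\sqrt{M\log N}\,\log M)$. By Lemma 1, an always-right scoring function with confidence $1-\tau$ has loss at least $M\tau/3.5$. So the loss ranks the two in the wrong order unless $\tau=O(\sqrt{\log N/M}\,\log M)$.

Bounding the weights of a model is a standard way to control $\mathfrak R_n$. It also bounds the model's confidence, so the failure occurs in ordinary classes.

**Corollary 1 (Logistic regression).** *Let $c=2$. Let $Y$ and $Z$ be independent uniform bits, and let $X=(Y-\frac12,\,2Z-1)$. Let $\mathcal F$ consist of the logistic models $f_w^1(x)=1/(1+e^{-\langle w,x\rangle})$ with $\|w\|_2\le B$, where $B\ge7$. Suppose $M\ge1600B^2e^B\log N$. For every $\sigma$ and $k$, each $f\in\mathcal F$ with $\mathcal R^k(f)\le\mathcal R^k(f_{(0,B)})$ has $\mathcal R^{01}(f)=1/2$. This includes every minimizer of $\mathcal R^k$.*

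Here $f_{(B,0)}$ has zero error. If $\sigma$ is $M$-unambiguous, then minimizing the zero-one partial risk learns this problem [1, Theorem 1]. The failure is therefore due to the surrogate loss, and it persists with infinite data. We have not optimized the constants.

## 4 Error Bounds Under the Sum Transition

We now show that the lower bound is attained. For $r$ dividing $M$, let BLOCK-$r$ be the transition that splits a bag into $M/r$ consecutive blocks and reports the sum of each. The case $r=M$ is SUM-$M$.

**Theorem 3 (Error bound for sums).** *Under BLOCK-$r$, with probability at least $1-\delta$, all $f\in\mathcal F$ and all $k$ satisfy*

$$
\mathcal R^{01}(f)\lesssim\lambda+r\lambda^2,\qquad\text{where}\quad\lambda=\frac{\hat{\mathcal R}^k(f)}M+\mathfrak R_n(\mathcal F)+\sqrt{\frac{\log(4/\delta)}n}.
$$

*Proof sketch.* By Lemma 1, the loss controls both the total uncertainty of the scores and the error of the predicted sum. Both are built from sums over instances, so we can symmetrize one instance at a time and lose no factor of $M$. A fourth-moment inequality then converts the error of the sum into the error on one instance. ∎

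The quantity $\lambda$ has the form of a supervised error bound with $n$ labeled instances. Hiding the labels costs the additional term $r\lambda^2$. For BLOCK-$r$ we have $M/\log N=r/\log((c-1)r+1)$, so Theorems 2 and 3 match up to logarithms for every $r$. For SUM-$M$, the logarithms can be removed.

**Theorem 4 (Optimality for SUM-$M$).** *Let $\epsilon\in(0,1]$ and $t=M\epsilon$.*

*(a) For every $k$, we have $\Lambda_k(\epsilon)\asymp\min\{t,\sqrt t\}$.*

*(b) Proposition 1 holds for SUM-$M$ with $\mathfrak R_n(\mathcal F)\le4\min\{t,\sqrt t\}/M+\sqrt{\epsilon/(2n)}$.*

If $\lambda=\min\{t,\sqrt t\}/M$, then $\epsilon=\max\{\lambda,M\lambda^2\}$. So Theorem 3 is tight up to constants in the loss term and in the complexity term separately.

**Remark.** Suppose $\mathfrak R_n(\mathcal F)\asymp\sqrt{d/n}$, the empirical loss is zero, and $\delta$ is fixed. To certify error $\epsilon$ on SUM-$M$, the bound (1) needs at least order $k^3M^2d/\epsilon^2$ bags, and its $\Phi$ also requires $m$ exponential in $M$. Theorem 3 needs $O\big(d/\epsilon+d/(M\epsilon^2)\big)$ bags.

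## 5 Error Bounds Under Mutually Exclusive Labels

Systems such as DeepProbLog [2] give each instance exactly one label. The corresponding loss, mentioned in [1] as an approximation, is

$$
\bar\ell^k=-\log\sum_{\mathbf y\in A_k}P(\mathbf y).
$$

We mark its risks and certification threshold with a bar. The union bound gives $\bar\ell^k\le\ell^k$, so Theorem 2 still applies. However, Lemma 1 fails for $\bar\ell^k$, and $k$ now matters.

**Theorem 5 (The effect of $k$).** *Let $\epsilon\in(0,1]$ and $t=M\epsilon$.*

*(a) For SUM-$M$ and all $k\in\{1,2,\dots,\infty\}$,*

$$
\bar\Lambda_k(\epsilon)\asymp\log(1+t)+\frac{t}{1+\sqrt t+\log k}.
$$

*(b) For every transition and $k\ge2$, we have $\bar\Lambda_k(\epsilon)\lesssim x(\log x)^2\log N$, where $x=2+t/\log k$.*

On SUM-$M$, the smallest loss of an always-wrong classifier thus has three regimes:

| Range of $\log k$ | Order of $\bar\Lambda_k(1)$ |
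|---|---|
| below $\sqrt M$ | $\sqrt M$ |
| from $\sqrt M$ to $M/\log M$ | $M/\log k$ |
| above $M/\log M$ | $\log M$ |

By part (b) and Theorem 2(a), no transition with $N=M^{O(1)}$ has a threshold exceeding that of SUM-$M$ by more than a factor $O(\log^3M)$.

The dependence on $k$ concerns what a given loss value certifies. It does not affect the complexity term.

**Proposition 2.** *Consider SUM-$M$. Let $\hat L$ be the training average of $\bar\ell^k$ for $f$, and define $\lambda$ as in Theorem 3 with $\hat L$ in place of $\hat{\mathcal R}^k(f)$. With probability at least $1-\delta$, all $f\in\mathcal F$ and all finite $k$ satisfy*

$$
\mathcal R^{01}(f)\lesssim\lambda+M\lambda^2+\frac{\hat L\log k}{M}.
$$

**Remark.** Corollary 1 also holds for $\bar\ell^k$ whenever $\log k\le Me^{-B/2}/6$. For fixed $B$, exclusive labels cannot avoid that failure without exponentially many explanations.

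## 6 Related Work

**Multi-instance PLL and neuro-symbolic learning.** The closest result is Theorem 2 of [1], whose setting and loss we adopt. Tsamoura, Wang and Roth [6] refine the zero-one analysis to individual classes, and He and Li [7] characterize learnability through a constraint satisfaction problem. Those results concern zero-one risks. Van Krieken et al. [8] show that independence assumptions push neuro-symbolic models toward deterministic predictions, and Lemma 1 quantifies a related effect. Maene et al. [9] study gradient approximations, including $k$-best methods. Gao and Jiang [10] study wrong attractors of abductive training. In Corollary 1 it is the global minimizer that is wrong. We know of no earlier lower bound on top-$k$ error bounds, and no earlier improvement of (1).

**Learning from label proportions.** Binary SUM-$M$ is learning from label proportions. Li et al. [11] give fast rates in the realizable case and show that proportion matching can fail in the agnostic case. See [12] for near-optimal dependence on the bag size under the square loss. The idea that the variance of a bag's residual measures instance-level error comes from this literature, and we use it in Theorem 3. Our counterexamples have noiseless labels and apply to arbitrary transitions.

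**Concentration and small-ball estimates.** Concentration of measure is a known explanation for adversarial examples [13]. Theorem 2(a) applies the same idea to label vectors, with the search for an explanation playing the adversary. Theorem 2(b) is a standard counting argument. Theorem 5 uses the Fourier method for concentration functions [14] and Borell's reverse hypercontractive inequality [15].

## 7 Conclusions

The error bound of [1] holds without $k$ and with a complexity factor of order $M$. For digit addition, it improves to $\lambda+M\lambda^2$. Up to logarithms, no choice of $k$ and no transition with polynomially many outputs can improve on that. We leave open whether the logarithm in Theorem 2(a) is necessary for some transition, as well as the optimal dependence on $c$ and $\delta$.

# Appendix

Appendix A states the standard inequalities we use. Appendices B, C and D prove the results of Sections 3, 4 and 5.

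## A Preliminaries

We write $\hat{\mathbb E}$ for a training average. For a scalar class $\mathcal H$, let $\operatorname{Rad}_n(\mathcal H)=\frac1n\mathbb E\sup_h\sum_i\xi_ih(z_i)$.

**(T1) Symmetrization [16].** We have $\mathbb E\sup_h(\mathbb Eh-\hat{\mathbb E}h)\le2\operatorname{Rad}_n(\mathcal H)$. For $[0,1]$-valued classes, the supremum is at most $2\operatorname{Rad}_n(\mathcal H)+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

**(T2) Contraction [16, 17].** If each $\phi_j:\mathbb R^q\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, then for any bounded set of arrays $(v_j)_j$,

$$
\mathbb E\sup_v\sum_j\xi_j\phi_j(v_j)\le\sqrt2L\,\mathbb E\sup_v\sum_{j,l}\xi_{jl}v_{jl}.
$$

For $q=1$, the factor $\sqrt2$ can be omitted.

**(T3) Bounded differences [18].** Let $F_1,\dots,F_N$ be functions of $\nu$ independent variables, each changing by at most 1 when one variable changes. Then

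$$
\mathbb P(F_j-\mathbb EF_j\ge x)\le e^{-2x^2/\nu},\qquad\mathbb E\max_j(F_j-\mathbb EF_j)\le\sqrt{\nu\log N/2}.
$$

**(T4) Bernstein's inequality [18].** A sum of independent centered variables in $[-1,1]$, with total variance at most $v$, is at least $x>0$ with probability at most $\exp(-x^2/(2v+2x/3))$.

**(T5) Reverse hypercontractivity [15].** On the uniform cube, let $T_\rho$ average over independent bit flips of probability $(1-\rho)/2$. If $\varphi\ge0$, $q<p<1$ and $0\le\rho\le\sqrt{(1-p)/(1-q)}$, then $\|T_\rho\varphi\|_q\ge\|\varphi\|_p$.

Throughout, $u_f(x)=1-\max_yf^y(x)$, and $U_f=\sum_iu_f(x_i)$ is the total uncertainty in a bag. Definition 1 and the inequality $P(\mathbf y)\le\prod_i(1-u_f(x_i))\le e^{-U_f}$ give

$$
U_f\le\operatorname{dist}(f(\mathbf x),s),\qquad U_f\le\bar\ell^k+\log k.\tag{2}
$$

## B Proofs for Section 3

### B.1 The upper bound

**Proof of Lemma 1.** Let $R_i=0$ if $L_i$ is empty. Otherwise let $R_i=\max_{y\in L_i}(4/3)^{1-p_i(y)}$. If $L_1\times\dots\times L_M$ meets $\sigma^{-1}(s)$, then $\prod_iR_i\ge(4/3)^{\operatorname{dist}(p,s)}$. By independence and Markov's inequality, it suffices to show $\mathbb ER_i\le1$.

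Let $y^*$ maximize $p_i$, and put $u=1-p_i(y^*)$. Every other label has probability at most $1/2$, and $1-x\ge4^{-x}$ on $[0,1/2]$. Hence

$$
q:=\mathbb P(L_i\subseteq\{y^*\})=\prod_{y\ne y^*}(1-p_i(y))\ge4^{-u}.
$$

Since $R_i\le4/3$ always,

$$
\mathbb ER_i\le\tfrac43(1-q)+q(1-u)\big(\tfrac43\big)^u=\tfrac43-q\Big[\tfrac43-(1-u)\big(\tfrac43\big)^u\Big].
$$

The function $F(u)=4^u/3+(1-u)(4/3)^u$ equals $4/3$ at $u=0$ and $u=1$. It is convex on $[0,1]$, because

$$
F''(u)\ge\tfrac13(\log4)^2\,4^u-2\log(\tfrac43)\big(\tfrac43\big)^u\ge(0.64-0.58)\,4^u>0.
$$

So $F\le4/3$, and the bracket above is at least $4^u/3$. Therefore $\mathbb ER_i\le4/3-1/3=1$. ∎

**Proof of Theorem 1.** Define

$$
\phi(p,s)=\min\Big\{1,\ 2\min_{\mathbf y\in\sigma^{-1}(s)}\max_i\big(1-p_i(y_i)\big)\Big\}.
$$

This function is 2-Lipschitz in $p\in\mathbb R^{Mc}$, and it takes values in $[0,1]$ on score vectors.

Suppose the predicted vector is not in $\sigma^{-1}(s)$. Then every $\mathbf y\in\sigma^{-1}(s)$ differs from it at some position $i$, where $p_i(y_i)\le1/2$. So $\phi=1$, and it follows that $\mathcal R^{01}_{\mathsf P}(f)\le\mathbb E\phi$. By Lemma 1, $\phi\le2\operatorname{dist}\le7\ell^k$ for all $k$.

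By (T2), the class of maps $(\mathbf x,s)\mapsto\phi(f(\mathbf x),s)$ has $\operatorname{Rad}_m\le2\sqrt2M\,\mathfrak R_n(\mathcal F)$. Apply (T1) and $4\sqrt2<6$. The last claim follows from $\mathcal R^{01}\le\Phi(\mathcal R^{01}_{\mathsf P})$. ∎

### B.2 The lower bounds

**Proof of Lemma 2.** For each nonempty cell $s$, let $F_s$ be the Hamming distance to that cell, and let $a_s$ be its mean on the cube. If $S$ is the cell of $\mathbf Y$, then $F_S(\mathbf Y)=0$. So

$$
F_S(\mathbf Z)\le\max_s\big(F_s(\mathbf Z)-a_s\big)+\max_s\big(a_s-F_s(\mathbf Y)\big).
$$

Apply (T3) to each maximum. ∎

**The distribution $\mathcal D_\epsilon$.** An instance is a triple $X=(H,Y,W)$ of independent variables, with $H\sim\operatorname{Bernoulli}(\epsilon)$, $Y$ a uniform bit, and $W$ uniform on $(0,1)$. Its label is $Y$. Call the instance *hard* if $H=1$.

Let $h$ predict $1-Y$ on hard instances and $Y$ elsewhere, so that $\mathcal R^{01}(h)=\epsilon$. In a bag, let $J$ be the set of hard positions, and write $t=M\epsilon=\mathbb E|J|$. Let $D\le|J|$ be the least number of predictions of $h$ in $J$ that must be flipped to explain the weak label.

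Condition on $J$ and on the labels outside $J$. Then $\sigma$ partitions $\{0,1\}^J$ into at most $N$ cells. Both the true labels and the predictions of $h$ are uniform on this cube. Lemma 2 and Jensen's inequality give

$$
\mathbb ED\le\min\{t,\sqrt{2t\log N}\}=M\theta.\tag{3}
$$

**Lemma 3.** *Fix any $\sigma$ and $m$. Under $\mathcal D_\epsilon$, there is a class $\mathcal F$ containing the true classifier with $\mathfrak R_n(\mathcal F)\le4\,\mathbb ED/M+\sqrt{\epsilon/(2n)}$. With probability at least $1/2$, it has a member with risk $\epsilon$ and zero empirical loss for all $k$.*

*Proof.* Let $\mathcal F$ contain the true classifier and all classifiers that differ from $h$ at no more than $2m\,\mathbb ED$ points. The training instances are almost surely distinct. By Markov's inequality, with probability at least $1/2$ this many changes suffice to repair every bag. The repaired classifier has zero loss. Its risk is $\epsilon$, because finite sets have probability zero.

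In the Rademacher sum, each change adds at most 2 to the value attained by $h$, and that value has mean zero. Hence

$$
n\,\mathfrak R_n(\mathcal F)\le4m\,\mathbb ED+\mathbb E\Big(\sum_i\big(\xi_{i,Y_i}-\xi_{i,h(X_i)}\big)\Big)_+.
$$

The last sum is symmetric with variance $2n\epsilon$. Its positive part therefore has mean at most $\sqrt{n\epsilon/2}$. ∎

**Proof of Proposition 1.** For $\sigma(\mathbf y)=y_1$ we have $D=\mathbb 1\{1\in J\}$, so $\mathbb ED=\epsilon$. Apply Lemma 3. ∎

**Proof of Theorem 2(a).** For $\tau<1/2$, let $h_\tau$ agree with $h$ on instances that are not hard. On hard instances, let it give probability $1-\tau$ to $1-Y$ and $\tau$ to $Y$. Then $[h_\tau]=h$. Using the repaired vector as the explanation,

$$
\ell^k\le\ell^1\le|J|\log\frac1{1-\tau}+D\log\frac1\tau.
$$

Take $\tau=\theta/(3\epsilon)\le1/3$, so that $\log\frac1{1-\tau}\le\frac32\tau$. By (3),

$$
\mathcal R^k(h_\tau)\le M\theta\Big(\frac12+\log\frac{3\epsilon}\theta\Big)\le M\theta\log\frac{5\epsilon}\theta.\qquad∎
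$$

**Proof of Theorem 2(b).** Let $d=\lceil8m\log N\rceil\le10m\log N$. Give mass $\epsilon/d$ to each of $d$ points, and put the remaining mass on one more point with label 0. Let $\mathcal F$ contain all binary labelings of the $d$ points.

A point $x$ among these $d$ contributes $\frac12\mathbb E\big|\sum_{i:X_i=x}(\xi_{i0}-\xi_{i1})\big|$ to $n\mathfrak R_n(\mathcal F)$. The triangle and Cauchy–Schwarz inequalities bound this by $\frac12\min\{n\epsilon/d,\sqrt{2n\epsilon/d}\}$. Therefore

$$
\mathfrak R_n(\mathcal F)\le\min\{\epsilon/2,\sqrt{5\epsilon\log N/M}\}\le2\theta.
$$

Choose the true labeling uniformly. Once the training instances and the learner's randomness are fixed, the learner has at most $N^m$ possible outputs. This list is independent of the labeling. Each fixed classifier is correct on at most $d/2$ of the $d$ points in expectation. By (T3), the best classifier on the list is correct on at most

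$$
d/2+\sqrt{dm\log N/2}\le3d/4
$$

points in expectation. So the expected risk, averaged over labelings, is at least $\epsilon/4$. ∎

**Proof of Corollary 1.** The model $f_{(0,B)}$ predicts $Z$. Each flipped prediction adds $B$ to the negative log-probability of an explanation. By Lemma 2 and the assumptions on $B$ and $M$,

$$
\mathcal R^k(f_{(0,B)})\le Me^{-B}+B\sqrt{2M\log N}<Me^{-B/2}\Big(\frac1{28}+\frac1{28}\Big)=\frac{Me^{-B/2}}{14}.
$$

Suppose $|w_2|\le|w_1|/2$. With probability at least $1/2$, we have $|\langle w,X\rangle|=|w_1|/2-|w_2|\le B/2$. On this event $u_{f_w}(X)\ge e^{-B/2}/2$, so $\mathbb EU_{f_w}\ge Me^{-B/2}/4$. Lemma 1 and (2) give $\mathcal R^k(f_w)\ge Me^{-B/2}/14$.

Hence any model with loss at most that of $f_{(0,B)}$ has $|w_2|>|w_1|/2$. Its prediction depends only on $Z$, so its risk is $1/2$.

For $\bar\ell^k$ with $\log k\le Me^{-B/2}/6$, the second inequality in (2) gives $\bar{\mathcal R}^k(f_w)\ge Me^{-B/2}/12$ whenever $|w_2|\le|w_1|/2$. The same conclusion follows. ∎

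## C Proofs for Section 4

Let $b=c-1$, and let $\tilde f(x)=\sum_yyf^y(x)$ be the mean predicted label. Define

$$
g_f(x,y)=\frac{\tilde f(x)-y}b\in[-1,1],\qquad G_f=\sum_{i=1}^Mg_f(x_i,y_i).
$$

For every label $y'$ we have $|\tilde f(x)-y'|\le b(1-f^{y'}(x))$. Summing this along any explanation of $s$ gives, for SUM-$M$,

$$
|G_f|\le\operatorname{dist}(f(\mathbf x),s).\tag{4}
$$

Taking $y'=[f](x)$ shows that $1\le b(u_f+|g_f|)$ whenever $[f](x)\ne y$. Squaring gives

$$
\mathcal R^{01}(f)\le2b^2\big(\mathbb Eu_f+\mathbb Eg_f^2\big).\tag{5}
$$

Finally, let $G_f^\circ=G_f-\mathbb EG_f$ and $v_f=\operatorname{Var}G_f$. The centered summands are independent and bounded by 2, so

$$
\mathbb E(G_f^\circ)^4\le3v_f^2+4v_f.\tag{6}
$$

**Lemma 4.** *Let $\eta=\mathfrak R_n(\mathcal F)+\sqrt{\log(4/\delta)/n}$ and $\mu_f=\hat{\mathbb E}|G_f|/M+\eta$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

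$$
\mathcal R^{01}(f)\lesssim\hat{\mathbb E}U_f/M+\mu_f+M\mu_f^2.
$$

*Proof.* **Bound the means.** As functions of the score vector, $u_f$ is 1-Lipschitz and $g_f$ is $\sqrt c$-Lipschitz. By (T2), the classes $\mathcal U=\{u_f\}$ and $\mathcal G=\{g_f\}$ have $\operatorname{Rad}_n\lesssim\mathfrak R_n(\mathcal F)$. Apply (T1), after rescaling, to $\mathcal U$, $\mathcal G$ and $-\mathcal G$ on the $n$ instances. With probability at least $1-3\delta/4$, all $f$ satisfy

$$
\mathbb Eu_f\lesssim\hat{\mathbb E}U_f/M+\eta,\qquad|\mathbb Eg_f|\lesssim\mu_f.\tag{7}
$$

**Bound the fluctuation of the sum.** Let $\Xi=\sup_f(\mathbb E|G_f^\circ|-\hat{\mathbb E}|G_f^\circ|)$. Write $z_{ji}$ for the $i$-th labeled instance of bag $j$, and let $z'_{ji}$ be independent copies. By (T1), scalar contraction and Jensen's inequality,

$$
\mathbb E\Xi\le\frac2m\,\mathbb E\sup_f\sum_{j,i}\xi_j\big(g_f(z_{ji})-\mathbb Eg_f\big)\le\frac2m\,\mathbb E\sup_f\sum_{j,i}\xi_j\big(g_f(z_{ji})-g_f(z'_{ji})\big).
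$$

Swapping any pair $z_{ji},z'_{ji}$ preserves the joint distribution. So we may replace the bag signs $\xi_j$ by independent instance signs $\xi_{ji}$. This gives $\mathbb E\Xi\le4M\operatorname{Rad}_n(\mathcal G)$.

Changing one labeled instance changes $\Xi$ by at most $2/m$. By (T3), with probability at least $1-\delta/4$,

$$
\Xi\le\mathbb E\Xi+M\sqrt{2\log(4/\delta)/n}\lesssim M\eta.
$$

On the intersection of the two events,

$$
a:=\mathbb E|G_f^\circ|\le\hat{\mathbb E}|G_f|+M|\mathbb Eg_f|+\Xi\lesssim M\mu_f.
$$

**Pass to one instance.** Hölder's inequality and (6) give $v_f^3\le a^2(3v_f^2+4v_f)$, which implies $v_f\le3a^2+2a$. Hence

$$
\mathbb Eg_f^2=v_f/M+(\mathbb Eg_f)^2\lesssim\mu_f+M\mu_f^2.
$$

Combine this with (5) and (7). ∎

**Proof of Theorem 3.** Let $r=M$. By Lemma 1, (2) and (4), both $\hat{\mathbb E}U_f$ and $\hat{\mathbb E}|G_f|$ are at most $3.5\,\hat{\mathcal R}^k(f)$. Apply Lemma 4.

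For general $r$, view the data as $n/r$ bags of size $r$. The repair distance of an original bag is the sum of the repair distances of its blocks. So the block averages of $U_f/r$ and $|G_f|/r$ are at most $3.5\,\hat{\mathcal R}^k(f)/M$. Apply Lemma 4 with bag size $r$. ∎

**Proof of Theorem 4.** Apply Theorem 3 to a singleton class and let $m\to\infty$. This gives $M\mathcal R^{01}(f)\lesssim\mathcal R^k(f)+\mathcal R^k(f)^2$, and hence $\Lambda_k(\epsilon)\gtrsim\min\{t,\sqrt t\}$.

For the constructions, use $\mathcal D_\epsilon$. Under SUM-$M$ we have $D=|\sum_{i\in J}(2Y_i-1)|$. A bag is repaired by flipping any $D$ predictions from the more frequent predicted class in $J$. Since $\mathbb E[D^2\mid J]=|J|$, we get $\mathbb ED\le\min\{t,\sqrt t\}$. Lemma 3 now gives (b).

To finish (a), we let the confidence vary between instances. For $\beta>0$, let $f_\beta$ agree with $h$ on instances that are not hard. On a hard instance $X_i$, it gives the true label probability

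$$
\tau_i=\frac1{1+e^{\beta W_i}}<\frac12
$$

and gives the rest to $1-Y_i$. Thus $[f_\beta]=h$.

Repair the bag by flipping the $D$ eligible positions with the smallest $W_i$. Let $\Gamma$ be the sum of these $W_i$. Then

$$
\ell^1\le\sum_{i\in J}\log\frac1{1-\tau_i}+\beta\Gamma.\tag{8}
$$

The first term has mean at most $t\int_0^1e^{-\beta w}dw\le t/\beta$.

For the second term, condition on the labels and on a nonempty $J$. There are $\nu\ge|J|/2$ eligible positions, and the $j$-th smallest of $\nu$ uniform variables has mean $j/(\nu+1)$. So $\Gamma$ has conditional mean

$$
\frac{D(D+1)}{2(\nu+1)}\le\frac{2D^2}{|J|}.
$$

It follows that $\mathbb E\Gamma\le2$.

Taking $\beta=\sqrt t$ gives $\mathcal R^k(f_\beta)\le\mathcal R^1(f_\beta)\le3\sqrt t$. If $t\le1$, use the true label vector as the explanation instead. Its expected cost is at most $t\log(1+e)\le3t$. ∎

## D Proofs for Section 5

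### D.1 What the loss certifies

**Lemma 5.** *Under SUM-$M$, write $\ell=\bar\ell^k$, $U=U_f$ and $G=G_f$. Every bag satisfies*

$$
G^2\le4U\ell+\ell^2,\qquad U\le e^{4\ell}-1.
$$

*For finite $k$, it also satisfies $U\le e^4\ell(1+\log k)$.*

*Proof.* Draw $Y_i'\sim p_i$ independently, and let $\Sigma=\sum_iY_i'$. Then $e^{-\ell}\le\mathbb P(\Sigma=s)$.

**First inequality.** The variance of $\Sigma/b$ is at most $U$, and its mean differs from $s/b$ by $|G|$. By (T4),

$$
G^2\le\ell(2U+|G|)\le2U\ell+\tfrac12(\ell^2+G^2).
$$

Rearranging gives the claim.

**Second inequality.** We may assume $U>0$. Let $Y_i''$ be independent copies of the $Y_i'$. For $j\ge1$, put $a_j=\sum_i\mathbb P(|Y_i'-Y_i''|=j)$. Then

$$
a:=\sum_ja_j=\sum_i\Big(1-\sum_yp_i(y)^2\Big)\ge U.
$$

Let $\varphi_i$ be the characteristic function of $Y_i'$. By Parseval's identity and $x\le e^{x-1}$,

$$
e^{-2\ell}\le\frac1{2\pi}\int_{-\pi}^\pi\prod_i|\varphi_i(\omega)|^2d\omega\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\sum_ja_j(1-\cos j\omega)}d\omega\le\frac1{2\pi}\int_{-\pi}^\pi e^{-a(1-\cos\omega)}d\omega.
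$$

The last step uses Jensen's inequality with weights $a_j/a$, followed by periodicity. Since $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$,

$$
e^{-2\ell}\le\int_0^1e^{-2Ux^2}dx\le\int_0^1(1+Ux^2)^{-3/2}dx=(1+U)^{-1/2}.
$$

**Third inequality.** Use the second inequality if $\ell\le1$, and use (2) if $\ell>1$. ∎

**Proof of Proposition 2.** Lemma 5 gives $|G|\le2\sqrt{U\ell}+\ell\le U+2\ell$. So both $\hat{\mathbb E}U$ and $\hat{\mathbb E}|G|$ are $\lesssim\hat L(1+\log k)$. By Cauchy–Schwarz and (2),

$$
(\hat{\mathbb E}|G|)^2\lesssim\hat L\,\hat{\mathbb E}U+\hat L^2\lesssim\hat L^2+\hat L\log k.
$$

Substitute these estimates into Lemma 4. ∎

**Proof of the lower bound in Theorem 5(a).** Let

$$
\psi(x)=\log(1+x)+\frac{x}{1+\sqrt x+\log k}.
$$

This function is increasing, $\psi(x)/x$ is decreasing, and $\psi(x)\le2x$. Put $Q=U+G^2$. By Lemma 5 and (2),

$$
1+Q\le(1+U)(1+4\ell+\ell^2)\le e^{8\ell},\qquad Q\lesssim\ell(1+\ell+\log k).
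$$

The second inequality is needed only for finite $k$. Considering the cases $\ell\ge\sqrt Q$ and $\ell<\sqrt Q$ separately, we obtain $\ell\gtrsim\psi(Q)$.

It remains to take expectations. Suppose $\mathcal R^{01}(f)\ge\epsilon$. By (5),

$$
q:=\mathbb EQ\ge M(\mathbb Eu_f+\mathbb Eg_f^2)\ge t/(2b^2).
$$

We also have $\mathbb EU^2\le q^2+q$. By (6), $\mathbb EG^4\le8(\mathbb EG)^4+8\,\mathbb E(G^\circ)^4\le32(q^2+q)$. So $\mathbb EQ^2\le66q(1+q)$.

Set $q_0=132(1+q)$. Then $\mathbb E[Q\,\mathbb 1\{Q>q_0\}]\le\mathbb EQ^2/q_0\le q/2$, and therefore

$$
\mathbb E\psi(Q)\ge\frac{\psi(q_0)}{q_0}\cdot\frac q2.
$$

If $q\ge1$, this is $\gtrsim\psi(q)$ because $q\le q_0\le264q$. If $q<1$, it is $\gtrsim q\ge\psi(q)/2$. Finally, $\psi(q)\ge\psi(t/(2b^2))\ge\psi(t)/(2b^2)$. ∎

### D.2 Wrong classifiers with small loss

We first bound the cost of truncating to $k$ explanations.

**Lemma 6.** *Let $a\in(0,1)$ and $\Omega_a=\sum_{\mathbf y\in\mathcal Y^M}P(\mathbf y)^{1-a}$. If $\mathbb E\Omega_a\le k^a$, then $\bar{\mathcal R}^k(f)\le(\bar{\mathcal R}^\infty(f)+\log2)/a$.*

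*Proof.* We may assume $k$ is finite. Let $\pi_k=e^{-\bar\ell^k}$. Each discarded explanation has probability at most $\pi_k/k$, so

$$
\pi_\infty\le\pi_k+(\pi_k/k)^a\,\Omega_a\le\pi_k^a\,(1+\Omega_a/k^a).
$$

Take logarithms and expectations, and apply Jensen's inequality. ∎

**Proof of the upper bound in Theorem 5(a).** Appendix C gives $\bar\Lambda_k(\epsilon)\le3\min\{t,\sqrt t\}$. It therefore suffices to prove

$$
\bar\Lambda_k(\epsilon)\lesssim\log(1+t)+t/\log k\qquad\text{for }t\ge1,\ k\ge2.
$$

Use $\mathcal D_\epsilon$ and $f_\beta$ with $\beta=1+4t/\log k$.

**Bound the truncation.** We have $\Omega_{1/2}\le\prod_{i\in J}(1+e^{-\beta W_i/2})$. Hence $\mathbb E\Omega_{1/2}\le e^{2t/\beta}\le\sqrt k$. By Lemma 6, it remains to show that $\bar{\mathcal R}^\infty(f_\beta)\lesssim\log(1+t)+\beta$.

**Bound the loss of one bag.** If $J$ is empty, the loss is zero. Otherwise, let $\alpha_i$ be the score of label 1 at position $i\in J$, and put

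$$
j=\sum_{i\in J}Y_i,\qquad\zeta=j-\sum_{i\in J}\alpha_i,\qquad V=\sum_{i\in J}\alpha_i(1-\alpha_i).
$$

Then $e^{-\bar\ell^\infty}$ is the coefficient of $z^j$ in $\Pi(z)=\prod_{i\in J}(1-\alpha_i+\alpha_iz)$. The coefficients of $\Pi$ are positive, and they are log-concave by Newton's inequalities. So for some $z>0$, the term of degree $j$ is the largest term of $\Pi(z)$. For this $z$,

$$
e^{-\bar\ell^\infty}\ge\frac{\Pi(z)z^{-j}}{1+|J|}.
$$

For any $\gamma_i\in[0,1]$, Jensen's inequality gives $\log(1-\alpha_i+\alpha_iz)\ge\gamma_i\log z-\operatorname{KL}(\gamma_i\|\alpha_i)$. The binary KL divergence is at most the $\chi^2$ divergence. So whenever $\sum_i\gamma_i=j$,

$$
\bar\ell^\infty\le\log(1+|J|)+\sum_{i\in J}\frac{(\gamma_i-\alpha_i)^2}{\alpha_i(1-\alpha_i)}.
$$

If $|\zeta|\le V$, take $\gamma_i=\alpha_i+\zeta\alpha_i(1-\alpha_i)/V\in[0,1]$. The last sum then equals $\zeta^2/V$.

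If $|\zeta|>V$, use (8) and $\log\frac1{1-\tau_i}\le4\tau_i(1-\tau_i)$ to get $\bar\ell^\infty\le4V+\beta\Gamma$. In both cases,

$$
\bar\ell^\infty\le\log(1+|J|)+4\min\{V,\zeta^2/V\}+\beta\Gamma.\tag{9}
$$

**Take expectations.** The variable $\zeta=\sum_{i\le M}H_i(2Y_i-1)(1-\tau_i)$ is a sum of independent centered terms, so $\mathbb E\zeta^2\le t$. Since $\beta\ge1$,

$$
\mathbb EV=\frac t\beta\Big(\frac12-\frac1{1+e^\beta}\Big)\ge\frac t{5\beta}.
$$

Also $\operatorname{Var}V\le\mathbb EV/4$, because $V$ is a sum of $M$ independent terms in $[0,1/4]$. Splitting on the event $V\ge\mathbb EV/2$ and using Chebyshev's inequality,

$$
\mathbb E\min\{V,\zeta^2/V\}\le\frac{2\,\mathbb E\zeta^2}{\mathbb EV}+\frac{\mathbb EV}2\cdot\frac{4\operatorname{Var}V}{(\mathbb EV)^2}\le10\beta+\frac12.
$$

Together with (9) and $\mathbb E\Gamma\le2$, this gives $\bar{\mathcal R}^\infty(f_\beta)\le\log(1+t)+44\beta$. ∎

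**Proof of Theorem 5(b).** Use $\mathcal D_\epsilon$ and the scoring function $h_\tau$ from the proof of Theorem 2(a), with $\tau=1/(32x\log x)$. Since $x\ge2$, we have $2\le\log(1/\tau)\le7\log x$.

**Bound the untruncated loss.** Condition on $J$ and on the labels outside $J$. Let $C_s\subseteq\{0,1\}^J$ be the nonempty cells induced by $\sigma$, and let $\upsilon_s$ be their uniform measures. The prediction vector $\mathbf Z$ on $J$ is uniform, and

$$
e^{-\bar\ell^\infty}=T_\rho\mathbb 1_{C_S}(\mathbf Z),\qquad\rho=1-2\tau.
$$

Since $\rho^2\le(1-\tau)/(1+\tau)$, we can apply (T5) with $p=\tau$ and $q=-\tau$. It gives $\mathbb E\,(T_\rho\mathbb 1_{C_s}(\mathbf Z))^{-\tau}\le1/\upsilon_s$ for each cell. Multiplying by $\upsilon_s$ and summing over the cells,

$$
\mathbb E\big[\upsilon_S\,e^{\tau\bar\ell^\infty}\big]\le N.
$$

By Jensen's inequality, $\tau\,\mathbb E\bar\ell^\infty\le\log N+\mathbb E\log(1/\upsilon_S)$. The last term is the entropy of $S$ under the conditioning, so it is at most $\log N$. Hence $\bar{\mathcal R}^\infty(h_\tau)\le2\log N/\tau$.

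**Bound the truncation.** Take $a=1/\log(1/\tau)$, so that $\tau^{1-a}=e\tau$. Then $\Omega_a\le(1+e\tau)^{|J|}$ and $\mathbb E\Omega_a\le e^{et\tau}$. Moreover,

$$
\frac{et\tau}{a}\le\frac{7e}{32}\cdot\frac tx\le\log k.
$$

So Lemma 6 applies, and it yields

$$
\bar{\mathcal R}^k(h_\tau)\le\log(1/\tau)\Big(\frac{2\log N}\tau+\log2\Big)\lesssim x(\log x)^2\log N.\qquad∎
$$
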